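\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{D^{\mathrm T}}

\title{A Short Convergence Proof for the Hybrid Alternating Minimization Algorithm for the Euler Elastica Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid alternating minimization (HALM) algorithm of Liu, Sun, Tai, Wang, and Chang solves a penalized form of the Euler Elastica (EE) model. Its convergence was originally derived from the nonsmooth Kurdyka--\L ojasiewicz theory. We give a direct proof whose only outside ingredient is the classical gradient inequality for real analytic functions. One telescoping sum bounds the length of the sequence of normal fields, and the other two variables follow by a contraction. We obtain finite length under exactly the original stepsize condition. This includes the largest admissible stepsize and stepsizes tending to zero or infinity, which the original estimates do not cover. The limit is a critical point whenever the stepsizes are not summable. An example shows that this last condition, which is missing from the original statement, cannot be dropped.
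\end{abstract}

\noindent\textbf{Key words.} Euler Elastica; Alternating minimization; \L ojasiewicz gradient inequality; Finite length

\smallskip
\noindent\textbf{MSC codes.} 65K10; 68U10; 90C26

\section{Introduction}

The Euler Elastica (EE) model restores a noisy image $f$ on $\Omega\subset\R^2$ by solving
\[
\min_u\int_\Omega\Big(a+b\Big(\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|+\frac12\int_\Omega(u-f)^2,
\]
where $a,b>0$ weigh the length and the curvature of the level lines. The energy is nonconvex, and its curvature term is undefined where $\nabla u=0$, so convergence guarantees are hard to obtain.

Many fast solvers split the variables. Examples are the augmented Lagrangian method of Tai, Hahn, and Chung \cite{THC} and the operator-splitting method of Deng, Glowinski, and Tai \cite{DGT}. Liu, Sun, Tai, Wang, and Chang \cite{HALM} wrote $\nabla u=qn$ with $q\ge0$ and $|n|=1$, and penalized this relation. Their hybrid alternating minimization (HALM) algorithm minimizes exactly in $u$ and $q$, and takes a projected gradient step of size $\tau_k$ in $n$. Their main theorem \cite[Theorem 2]{HALM} asserts that the iterates have finite length and converge to a critical point if $0<\tau_k\le1/L(q^k)$, where $L(q)$ is the Lipschitz constant of the gradient in $n$.

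The proof in \cite{HALM} establishes sufficient decrease and a subgradient bound for all three blocks. It then refers to the Kurdyka--\L ojasiewicz (KL) argument of Bolte, Sabach, and Teboulle \cite{BST}. That argument needs uniform constants, which the estimates of \cite{HALM} supply when
\begin{equation}\label{eq:margin}
\inf_k\tau_k>0,\qquad\inf_k\big(1/\tau_k-L(q^k)\big)>0.
\end{equation}
Frankel, Garrigos, and Peypouquet \cite{FGP} had allowed vanishing, nonsummable stepsizes in the KL framework, but with a strict margin below $1/L$ and comparable stepsizes in all blocks. Recently, Su et al.\ \cite{SWCL} and Su \cite{Su} carried the bilinear decomposition over to other geometric models, again starting from sufficient decrease.

This paper gives a direct proof based on two observations. First, the substitution $n=(\cos\theta,\sin\theta)$, $q=v^2$ makes the energy an unconstrained analytic function whose gradient in $v$ vanishes after every iteration. Second, only the length of $\{n^k\}$ has to be bounded, because the rest of the iteration is a contraction. We therefore need no subgradient estimate, no nonsmooth KL inequality, and no abstract convergence theorem. Under \eqref{eq:margin}, the whole proof consists of Lemma \ref{lem:descent} and Steps 1, 3, and 4 in the proof of Theorem \ref{thm:main}. The remaining arguments treat the stepsizes that the theorem of \cite{HALM} admits but its estimates do not reach.

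Several of the tools are borrowed. The telescoping argument is that of Absil, Mahony, and Andrews \cite{AMA}, applied here to one block, and the gradient inequality is made uniform by a finite cover as in \cite{BST}. Uschmajew \cite{Usch} removed sphere constraints in order to apply \cite{AMA} to the higher-order power method. Squared variables are a classical device; see \cite{DW}. An exact descent identity for normalized steps was used by Wang, Chang, and Kolter \cite{WCK}, who keep the vector being normalized away from zero by an assumption or a stepsize restriction.

The statement in \cite{HALM} needs two corrections. Its finite-length sum is printed with the iterates in place of their increments, an evident misprint. Also, criticality of the limit is false for some summable stepsizes. We prove finite length and convergence with no added hypothesis, and criticality whenever $\sum_k\tau_k=\infty$.

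Section \ref{sec:model} sets up the discrete model, and section \ref{sec:alg} recalls the algorithm and proves the theorem. Section \ref{sec:end} extends one estimate up to the stepsize $1/L(q^k)$. Section \ref{sec:ex} gives the counterexample for summable stepsizes, and section \ref{sec:con} concludes.

\section{Discrete model and notation}\label{sec:model}

\subsection{The penalized energy}

Pixels are indexed by $i\in(\mathbb Z/N\mathbb Z)^2$ with $N\ge2$. For a scalar field $u$ and a vector field $n$ with $n_i=(n_{1,i},n_{2,i})$, the discrete gradient and its transpose $\Dt=-\operatorname{div}$ are
\[
(Du)_i=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i),\qquad
(\Dt n)_i=n_{1,i-e_1}+n_{2,i-e_2}-n_{1,i}-n_{2,i}.
\]
Products, powers, dot products, and positive parts of fields are taken pixelwise, and a scalar field also acts as a multiplication operator. We write $n^\perp$ for the pixelwise rotation by $\pi/2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm over the whole grid. The model of \cite{HALM} minimizes
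\[
E(u,n,q)=\big\langle a+b(\Dt n)^2,q\big\rangle+\frac12\|u-f\|^2+\frac\alpha2\|Du-qn\|^2
\]
subject to $n\in\mathcal S:=\{n:|n_i|=1\text{ for all }i\}$ and $q\ge0$, where $\alpha>0$.

\subsection{Partial minimizers and critical points}

Put
\[
H(u)=\frac12\|u-f\|^2+\frac\alpha2\|Du\|^2,\qquad
\psi(u,n)=n\cdot Du-\frac{a+b(\Dt n)^2}{\alpha}.
\]
For $n\in\mathcal S$, expanding the square gives
\begin{equation}\label{eq:split}
E(u,n,q)=H(u)-\alpha\langle q,\psi(u,n)\rangle+\frac\alpha2\|q\|^2,
\end{equation}
so the minimizer in $q\ge0$ is $\psi(u,n)_+$.

Both $E$ and $H$ have Hessian $A=I+\alpha\Dt D$ in $u$. The minimizer of $H$ is $\bar u=A^{-1}f$, and that of $E(\cdot,n,q)$ is $\bar u+\alpha A^{-1}\Dt(qn)$. The nonzero eigenvalues of the symmetric matrix $P=\alpha DA^{-1}\Dt$ are $\alpha\sigma^2/(1+\alpha\sigma^2)$, with $\sigma$ a singular value of $D$. Hence
\[
\rho:=\|P\|<1.
\]
In $n$, the energy is quadratic, with
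\[
\nabla_nE=Q(q)n-\alpha qDu,\qquad Q(q)=2b\,Dq\Dt+\alpha q^2,\qquad L(q)=\lambda_{\max}(Q(q)).
\]

As in \cite{HALM}, a feasible point is \emph{critical} if zero is a subgradient there of $E$ plus the indicator functions of the constraints. Since $E$ is smooth, this says that $-\nabla E$ is normal to the feasible set, that is,
\begin{equation}\label{eq:crit}
u=\bar u+\alpha A^{-1}\Dt(qn),\qquad q=\psi(u,n)_+,\qquad n^\perp\cdot\nabla_nE=0.
\end{equation}

\section{The HALM algorithm and its convergence}\label{sec:alg}

\subsection{The iteration}

From a feasible starting point, HALM computes
\begin{align}
u^{k+1}&=\bar u+\alpha A^{-1}\Dt(q^kn^k),\label{eq:u}\\
n_i^{k+1}&=w_i^k/|w_i^k|,\qquad w^k=n^k-\tau_kg^k,\qquad g^k=\nabla_nE(u^{k+1},n^k,q^k),\label{eq:n}\\
q^{k+1}&=\psi(u^{k+1},n^{k+1})_+.\label{eq:q}
\end{align}
If $w_i^k=0$, then $n_i^{k+1}$ is any unit vector. The initialization in \cite{HALM} is $u^0=f$ with $q^0n^0=Df$, but the proof works for any feasible start. The stepsize condition \cite[(3.13)]{HALM} is
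\begin{equation}\label{eq:step}
\tau_k>0,\qquad\tau_kL(q^k)\le1.
\end{equation}
Equivalently, $\tau_k>0$ and $M_k:=I-\tau_kQ(q^k)$ is positive semidefinite.

\subsection{Convergence analysis}

We use one result from the literature.

\begin{lemma}[\L ojasiewicz \cite{Loj}]\label{lem:loj}
Let $F:\R^m\to\R$ be real analytic and let $\xi^*\in\R^m$. There are $c>0$ and $\eta\in(0,1)$ such that $|F(\xi)-F(\xi^*)|^{1-\eta}\le c\|\nabla F(\xi)\|$ for all $\xi$ near $\xi^*$.
\end{lemma}

Below, $C$ denotes positive constants independent of $k$, and
\[
E_k=E(u^k,n^k,q^k),\quad d^k=n^{k+1}-n^k,\quad
\delta_k=E(u^{k+1},n^k,q^k)-E(u^{k+1},n^{k+1},q^k).
\]
The decrease $\delta_k$ can be computed exactly.

\begin{lemma}\label{lem:descent}
Under \eqref{eq:step},
\begin{gather}
2\tau_k\delta_k=\langle d^k,M_kd^k\rangle+\sum_i|w_i^k|\,|d_i^k|^2\ge0,\label{eq:id}\\
E_k-E_{k+1}\ge\tfrac12\|u^{k+1}-u^k\|^2+\delta_k.\label{eq:dec}
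\end{gather}
In particular, $E_k$ decreases to some $E_*\ge0$, and $u^{k+1}-u^k\to0$. Moreover, $u^k$, $q^k$, $\tau_kq^k$, and $w^k$ are bounded, and
\begin{equation}\label{eq:tan}
\tau_k\|(n^k)^\perp\cdot g^k\|\le C\|d^k\|.
\end{equation}
\end{lemma}

\begin{proof}
Since $w_i^k=|w_i^k|n_i^{k+1}$, we have
\begin{equation}\label{eq:g}
\tau_kg_i^k=(1-|w_i^k|)n_i^k-|w_i^k|d_i^k.
\end{equation}
The unit lengths give $n_i^k\cdot d_i^k=-|d_i^k|^2/2$, so $-2\tau_kg_i^k\cdot d_i^k=(1+|w_i^k|)|d_i^k|^2$. Inserting this into $\delta_k=-\langle g^k,d^k\rangle-\frac12\langle d^k,Q(q^k)d^k\rangle$ proves \eqref{eq:id}. The other two updates are exact minimizations and $A\succeq I$, which proves \eqref{eq:dec}.

The inequality $E_k\le E_0$ bounds $u^k$ and $q^k$. The diagonal entries of $M_k$ are nonnegative, so
\begin{equation}\label{eq:diag}
\tau_kq_i^k(2b+\alpha q_i^k)\le1.
\end{equation}
This bounds $\tau_kq^k$, and hence $w^k=M_kn^k+\alpha\tau_kq^kDu^{k+1}$. Now \eqref{eq:tan} follows from \eqref{eq:g}.
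\end{proof}

\begin{lemma}\label{lem:key}
Under \eqref{eq:step}, $\|d^k\|^2\le C\tau_k\delta_k$ for all large $k$.
\end{lemma}

If $\sup_k\tau_kL(q^k)<1$, and in particular under \eqref{eq:margin}, the matrices $M_k$ are uniformly positive definite and the lemma is immediate from \eqref{eq:id}. The general case is proved in section \ref{sec:end}.

\begin{thm}\label{thm:main}
Let $x^k=(u^k,n^k,q^k)$ be HALM iterates whose stepsizes satisfy \eqref{eq:step}. Then
\begin{enumerate}
\item[(1)] $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges;
\item[(2)] if $\sum_k\tau_k=\infty$, the limit is a critical point.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: $\sum_k\|d^k\|<\infty$ if $\{\tau_k\}$ is bounded.}
The function
\[
F(u,\theta,v)=E\big(u,(\cos\theta,\sin\theta),v^2\big)
\]
is real analytic. Represent $x^k$ by the bounded sequence $\xi^k=(u^k,\theta^k,\sqrt{q^k})$, with angles in $[0,2\pi]$. For $k\ge1$, the partial gradients at $\xi^k$ are
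\begin{gather*}
\nabla_uF=A(u^k-u^{k+1}),\qquad
\nabla_vF=2\alpha\sqrt{q^k}\,\big(q^k-\psi(u^k,n^k)\big)=0,\\
\nabla_\theta F=(n^k)^\perp\cdot\big(g^k+\alpha q^kD(u^{k+1}-u^k)\big).
\end{gather*}
Put $\varepsilon_k=E_k-E_*$. For large $k$, we use \eqref{eq:tan}, then Lemma \ref{lem:key} with $\tau_k\le C$, and then \eqref{eq:dec} to get
\begin{equation}\label{eq:angle}
\begin{aligned}
\|d^k\|\,\|\nabla F(\xi^k)\|
&\le C\big(\|d^k\|\,\|u^{k+1}-u^k\|+\|d^k\|^2/\tau_k\big)\\
&\le C\big(\|u^{k+1}-u^k\|^2+\delta_k\big)\le C(\varepsilon_k-\varepsilon_{k+1}).
\end{aligned}
\end{equation}
The cluster points of $\{\xi^k\}$ form a compact set on which $F=E_*$. Cover it by finitely many neighborhoods from Lemma \ref{lem:loj}, and let $\eta$ be the least of their exponents. For large $k$, these neighborhoods contain $\xi^k$ and $\varepsilon_k\le1$, so $\varepsilon_k^{1-\eta}\le C\|\nabla F(\xi^k)\|$. If $\varepsilon_k>0$, then \eqref{eq:angle} and the concavity of $t^\eta$ give
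\[
\|d^k\|\le C\varepsilon_k^{\eta-1}(\varepsilon_k-\varepsilon_{k+1})\le\frac C\eta\big(\varepsilon_k^\eta-\varepsilon_{k+1}^\eta\big).
\]
If $\varepsilon_k=0$, then $\delta_k=0$, and $d^k=0$ by Lemma \ref{lem:key}. Summing over $k$ proves the claim.

\smallskip
\emph{Step 2: $\sum_k\|d^k\|<\infty$ if $\{\tau_k\}$ is unbounded.}
Since $\tau_kq^k$ is bounded, a subsequence of $\{q^k\}$ tends to zero. By \eqref{eq:split} and \eqref{eq:q}, $E_k=H(u^k)-\frac\alpha2\|q^k\|^2$ for $k\ge1$, so $E_*\ge H(\bar u)$. By \eqref{eq:u}, $H(u^{k+1})-H(\bar u)=\frac\alpha2\langle q^kn^k,P(q^kn^k)\rangle$. Therefore
\[
0\le E_{k+1}-H(\bar u)\le\frac\alpha2\big(\rho\|q^k\|^2-\|q^{k+1}\|^2\big),
\]
and $\|q^k\|$ decays geometrically. The minimality of $u^{k+1}$, \eqref{eq:split}, and $\|q^k\|^2=\langle q^k,\psi(u^k,n^k)\rangle$ give
\[
\delta_k\le E(\bar u,n^k,q^k)-H(\bar u)
\le\alpha\big\langle q^k,\psi(u^k,n^k)-\psi(\bar u,n^k)\big\rangle
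=\alpha\big\langle q^kn^k,P(q^{k-1}n^{k-1})\big\rangle.
\]
By Lemma \ref{lem:key}, $\|d^k\|^2\le C\tau_k\|q^k\|\,\|q^{k-1}\|\le C\|q^{k-1}\|$, so $\|d^k\|$ decays geometrically too.

\smallskip
\emph{Step 3: the other variables.}
Let $h_k=\|q^{k+1}-q^k\|$. For $k\ge1$,
\begin{equation}\label{eq:prod}
\|q^kn^k-q^{k-1}n^{k-1}\|\le h_{k-1}+C\|d^{k-1}\|.
\end{equation}
The positive part is nonexpansive and $\psi$ is Lipschitz on bounded sets. Hence \eqref{eq:q}, \eqref{eq:u}, and \eqref{eq:prod} yield
\[
h_k\le\|D(u^{k+1}-u^k)\|+C\|d^k\|\le\rho h_{k-1}+C\big(\|d^{k-1}\|+\|d^k\|\big).
\]
Thus $(1-\rho)\sum_{k=1}^Kh_k\le h_0+C\sum_k\|d^k\|$ for every $K$. The increments of $u^k$ are then summable by \eqref{eq:u} and \eqref{eq:prod}. This proves (1).

\smallskip
\emph{Step 4: criticality.}
The first two equations in \eqref{eq:crit} are the limits of \eqref{eq:u} and \eqref{eq:q}. The sequence $(n^k)^\perp\cdot g^k$ converges, and $\sum_k\tau_k\|(n^k)^\perp\cdot g^k\|<\infty$ by \eqref{eq:tan}. If $\sum_k\tau_k=\infty$, its limit must be zero, which is the third equation.
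\end{proof}

\section{Extension to the largest admissible stepsize}\label{sec:end}

We now prove Lemma \ref{lem:key} when $\tau_kL(q^k)$ may approach or equal $1$, using only Lemma \ref{lem:descent}. The point is that the two terms in \eqref{eq:id} cannot degenerate together.

\subsection{Reduction to an inequality on a few pixels}

Suppose the lemma fails. Along a subsequence, $d^k\ne0$, $\tau_k\delta_k/\|d^k\|^2\to0$, and
\[
d^k/\|d^k\|\to d,\quad n^k\to n,\quad w^k\to w,\quad 2b\tau_kq^k\to s,\quad\alpha\tau_k(q^k)^2\to\beta.
\]
Here $s\ge0$, and $0\le\beta<1$ by \eqref{eq:diag} and the boundedness of $q^k$. The matrices $M_k$ tend to $M=I-\beta-Ds\Dt\succeq0$. By \eqref{eq:id},
\[
Md=0,\qquad w=0\ \text{ on }\ U:=\{i:d_i\ne0\}.
\]
Put $\kappa=\Dt n$. Take the dot product of $w^k$ with $n^k$, and use $q^k(q^k-\psi(u^k,n^k))=0$ and $u^{k+1}-u^k\to0$. In the limit,
\[
n\cdot w=1-n\cdot D(s\kappa)+\tfrac12s(\kappa^2+a/b).
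\]
Let $T\subset U$ contain a pixel where $s>0$, and set $z=\mathbf 1_Tn$ and $\zeta=\Dt z$. Summing the last identity over $T$ and using $a>0$, we find
\begin{equation}\label{eq:T}
2|T|<2\langle\zeta,s\kappa\rangle-\sum_{l\in T}s_l\kappa_l^2
\le\sum_{l\in T}s_l\zeta_l^2+\sum_{l\in T^+}2s_l\zeta_l\kappa_l,
\end{equation}
where $T^+=(T+\{e_1,e_2\})\setminus T$. For the sets $T$ chosen below, each $l\in T^+$ has exactly one of $l-e_1$, $l-e_2$ in $T$. With $t_l=|\zeta_l|\le1$, we then have $|\kappa_l|\le t_l+1+\sqrt2$, and so
\begin{equation}\label{eq:sq}
2\zeta_l\kappa_l\le2t_l(t_l+1+\sqrt2)=(2t_l+1/\sqrt2)^2-2(t_l-1/2)^2.
\end{equation}
It now suffices to find $T$ and a vector field $y$ such that
\begin{equation}\label{eq:y}
\|y\|^2\le2|T|,\qquad
|(\Dt y)_l|\ge\begin{cases}|\zeta_l|,&l\in T,\\ 2t_l+1/\sqrt2,&l\in T^+.\end{cases}
\end{equation}
Indeed, \eqref{eq:T}--\eqref{eq:y} and $M\succeq0$ give the contradiction $2|T|<\sum_ls_l(\Dt y)_l^2\le\|y\|^2\le2|T|$.

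\subsection{Choice of the pixels and the test field}

We claim that some $j\in U$ with $s_j>0$ has $j-e_1\in U$ or $j-e_2\in U$. Let $d^{(c)}$ be the restriction of $d$ to the antidiagonal $i_1+i_2\equiv c\pmod N$. If the claim fails, each term $s_j(\Dt d)_j^2$ involves only one antidiagonal, so
\[
0=\langle d,Md\rangle=\sum_c\langle d^{(c)},Md^{(c)}\rangle.
\]
Then $Md^{(c)}=0$, so $(1-\beta)d^{(c)}=D(s\Dt d^{(c)})$ is a gradient. The $m$th component of a gradient sums to zero along each grid line in direction $e_m$, and such a line meets the antidiagonal once. Hence every $d^{(c)}$ vanishes, contrary to $\|d\|=1$.

After translating and possibly exchanging the axes, we may thus take $T=\{(0,0),(1,0)\}$. Regard the component $y_{m,i}$ as a number on the edge from $i$ to $i+e_m$. We first prescribe the absolute values of these numbers, called weights. The edges that carry $z$ get the absolute values of $z$. They contribute $|T|$ to $\|y\|^2$, and total weight at least $|\zeta_l|$ at each pixel $l$. For $N\ge4$, add the following weights, and give all other edges weight zero.
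\[
\begin{array}{c|c|c}
l\in T^+&\text{weight }1/\sqrt2\text{ on the edge to}&\text{weight }t_l/2\text{ on the edges to}\\\hline
(0,1)&(1,1)&(-1,1),\ (0,2)\\
(1,1)&(0,1)&(2,1),\ (1,2)\\
(2,0)&(3,0)&(2,1),\ (2,-1)
\end{array}
\]
The total weight at $l\in T^+$ is $2t_l+1/\sqrt2$. The first two rows share an edge, and $t_{(1,1)}^2+t_{(2,0)}^2=|n_{(1,0)}|^2=1$. Therefore
\[
\|y\|^2=2+1+\tfrac12\sum_{l\in T^+}t_l^2\le4.
\]
An edge enters $\Dt y$ with opposite signs at its two ends, and the weighted edges within $T\cup T^+$ join pixels of opposite parity. We can thus choose signs so that all weights at $l\in T\cup T^+$ enter $(\Dt y)_l$ with the sign $(-1)^{l_1+l_2}$. This gives \eqref{eq:y} for $N\ge4$.

\subsection{The two smallest grids}

For $N\le3$ the pattern in the table wraps around. We keep the rules for the edges of $z$ and for the signs, and change the added weights.

If $N=2$, then $T^+=\{(0,1),(1,1)\}$. Weight $1$ on both edges joining these two pixels gives \eqref{eq:y}.

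If $N=3$, we use three pixels. Put $p=s\Dt d$ and $\gamma=1/(1-\beta)$, so that $d=\gamma Dp$ and $p\ne0$. Call the triangle $\Delta_i=\{i,i+e_1,i+e_2\}$ \emph{flat} if $d_i=0$, that is, if $p$ is constant on it. In that case
\[
p_i=s_i\sum_{m=1}^2\gamma_{i-e_m}(p_i-p_{i-e_m}).
\]
Testing $M\succeq0$ with $\gamma D\mathbf 1_{\{i\}}$ gives $s_i(2\gamma_i+\gamma_{i-e_1}+\gamma_{i-e_2})\le1$. So if $\Delta_i$ is flat and $p_i\ne0$, some $p_{i-e_m}$ has the opposite sign. The only triangle that contains $i-e_m$ and misses $\Delta_i$ is $\Delta_{i-(1,1)}$. If flat triangles covered $\{p\ne0\}$, three such steps would return to $i$ with the sign reversed. Hence some $j$ with $p_j\ne0$ lies in no flat triangle.

Translate $j$ to $(0,0)$. Then $s_j>0$ and
\[
T=\{(0,0),(-1,0),(0,-1)\}\subset U,\qquad T^+=\{(0,1),(-1,1),(1,0),(1,-1)\}.
\]
Put weight $1/\sqrt2$ on the edges $(0,1)$--$(-1,1)$ and $(1,0)$--$(1,-1)$. At each $l\in T^+$, divide the weight $t_l$ equally among the edges from $l$ to the two remaining pixels $\pm(1,1)$. There is one such edge at each of $(0,1)$ and $(1,0)$, where $t_{(0,1)}^2+t_{(1,0)}^2=1$, and there are two at each of the other pixels of $T^+$. Thus $\|y\|^2\le3+1+1+1=2|T|$, and \eqref{eq:y} holds. This completes the proof of Lemma \ref{lem:key}.\qed

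\section{An example with summable stepsizes}\label{sec:ex}

This section is not used in the proof of Theorem \ref{thm:main}. It shows that \eqref{eq:step} alone does not imply criticality.

\begin{prop}
Let $N$ be even and $a,b,\alpha>0$. There are an image $f$ and stepsizes satisfying \eqref{eq:step} for which HALM, initialized as in \cite{HALM}, converges to a noncritical point.
\end{prop}

\begin{proof}
Let $\chi_m(i)=(-1)^{i_m}$, $(c_1,c_2)=(3/5,4/5)$, $\varphi=c_1\chi_1+c_2\chi_2$, and $f=\lambda\varphi$ with $\lambda>0$. Then $n^0=-(c_1\chi_1,c_2\chi_2)$, $D\varphi=2n^0$, and $\Dt n^0=2\varphi$. We first show that, for large $\lambda$, no critical point has $n=n^0$.

With $n=n^0$, the first two equations of \eqref{eq:crit} make $q$ the fixed point of a $\rho$-contraction. Suppose $q$ takes constant values $q_\pm\ge0$ on the sets $\{\chi_1\chi_2=\pm1\}$. The first equation then gives $u=\mu\varphi$, with
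\[
\mu=\frac{\lambda+\alpha(q_++q_-)}{1+4\alpha},\qquad
\psi(u,n^0)=2\mu-\frac{a+4b(c_1\pm c_2)^2}{\alpha}.
\]
So the contraction preserves this form, and its fixed point has it. For large $\lambda$, both values of $\psi$ are positive, whence $q_+\ne q_-$. Now
\[
\nabla_nE=4bD(q\varphi)+\alpha q(q-2\mu)n^0,\qquad q\varphi=r_1\chi_1+r_2\chi_2,\qquad r_1\pm r_2=q_\pm(c_1\pm c_2).
\]
The third equation of \eqref{eq:crit} would make $(r_1,r_2)$ parallel to $(c_1,c_2)$. This forces $q_+=q_-$, a contradiction.

The set $\mathcal K$ of feasible points with $E\le E_0$ is compact. The critical points in $\mathcal K$ form a closed subset, so their $n$-components keep a positive distance from $n^0$. Take $\tau_k=2^{-k}\tau_0$ with $\tau_0\max_{\mathcal K}L\le1$. By induction with \eqref{eq:id} and \eqref{eq:dec}, the iterates stay in $\mathcal K$ and satisfy \eqref{eq:step}. Since $n^{k+1}$ is a point of $\mathcal S$ nearest to $w^k$, we have $\|d^k\|\le2\tau_k\|g^k\|$. Thus $\sum_k\|d^k\|\le C\tau_0$, with $C$ independent of $\tau_0$. For small $\tau_0$, the limit is not critical.
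\end{proof}

\section{Conclusions}\label{sec:con}

The convergence of HALM follows from an exact descent identity, the classical gradient inequality applied to the normal field alone, and a contraction. The iterates have finite length for all stepsizes with $0<\tau_k\le1/L(q^k)$, and their limit is critical whenever the stepsizes are not summable. The argument at the largest stepsize uses the quadratic curvature term. We have not examined that case for the more general curvature models considered in \cite{HALM}.

\end{document}
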